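# A Short Proof of the Time–Approximation Trade-Off for Learning Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kundu, Parviainen and Saurabh showed that Bayesian network structure learning with non-negative scores can be approximated within ratio $\frac{\ell}{k}$ in time $\mathcal{O}^*(k^\ell(|I|+2^{\ell n/k}))$, where $n$ is the number of vertices, $|I|$ is the input size and $1\le \ell\le k\le n$. Their proof relies on an algorithm for learning under a partial order. We give a short, self-contained proof that needs no orders. It consists of one dynamic program over the subsets of a vertex set and one averaging identity, and it removes the factor $k^\ell$ from the running time.

**Keywords:** Bayesian Network Structure Learning, Approximation Algorithms, Exponential-Time Algorithms.

## 1. Introduction

A Bayesian network describes a joint distribution by means of a directed acyclic graph (DAG). In score-based learning, each vertex earns a score that depends on its parents, and one looks for a DAG with the largest total. This problem is NP-hard (Chickering, 1996), and dynamic programming solves it in time $\mathcal{O}^*(2^n)$ (Ott and Miyano, 2003; Silander and Myllymäki, 2006).

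When in-degrees are at most $d$, ratio $\frac1d$ is attainable in polynomial time (Ziegler, 2008). Without such a bound, no constant ratio is attainable in polynomial time unless P = NP (Harviainen et al., 2026). The main theorem of Kundu et al. (2024, Theorem 5) gives ratio $\frac{\ell}{k}$ in time $\mathcal{O}^*(k^\ell(|I|+2^{\ell n/k}))$ for all non-negative scores.

The only proof of this theorem that we know of has two layers. The outer layer divides the vertices into $k$ parts, builds $\binom{k}{\ell}$ bucket orders, and compares the output with the $\ell$ most valuable parts of an optimal DAG. The inner layer is the algorithm of Parviainen and Koivisto (2013), which optimises over the ideals of a partial order. To make the input size enter the running time additively, that algorithm attaches a "tail" of parent sets to each ideal and uses the disjointness of the tails (see also Parviainen and Koivisto, 2009, Lemmas 10–14).

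Our simplification is to solve an easier subproblem: fix a set $W$ and *allow only the vertices of $W$ to have parents*. An arc that leaves a parentless vertex lies on no cycle, so this subproblem is solved by a direct induction (Lemma 1). Moving $W$ around a circle and averaging then gives ratio $\frac{\ell}{k}$ in time $\mathcal{O}^*(|I|+2^{\ell n/k})$ (Theorem 3). The argument uses no partial orders, linear extensions, ideals or tails, and it does not partition the vertices. The same tools also prove the original bounds for the particular algorithm of Kundu et al. (Corollary 4). None of our proofs relies on a cited result.

The ingredients have earlier sources. Deleting the arcs of an optimal DAG that end outside $W$ is the idea of Kundu et al., who use it in their analysis only. Our two recurrences adapt those of the exact algorithms cited above. The subproblem is essentially a pattern in the sense of Yuan and Malone (2013), who use it to bound the optimum in heuristic search. It also matches the second half of the two-bucket scheme of Parviainen and Koivisto (2009, Section 3), which is analysed there for polynomially many parent sets. Cyclic coverings are known from exponential-time approximation of independent sets (Cygan et al., 2008; Bourgeois et al., 2011). Our contribution is the shorter proof, and the better bound, obtained by combining these ideas.

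## 2. Preliminaries

### 2.1. Notation

All DAGs have the same vertex set $V$, with $|V|=n$. We write $Pa_v^D$ for the set of parents of $v$ in $D$, and $D_\emptyset$ for the DAG with no arcs.

For $S\subseteq V$, an *$S$-DAG* is a DAG in which no vertex outside $S$ has a parent. The vertices of $S$ may have parents anywhere in $V$.

### 2.2. Bayesian Network Structure Learning (BNSL)

> BNSL
> **Input:** For each $v\in V$, a list of parent sets $P\subseteq V\setminus\{v\}$, including $\emptyset$, with real scores $f_v(P)$.
> **Question:** Among the DAGs whose parent sets are listed, find one that maximises $f(D)=\sum_{v\in V}f_v(Pa_v^D)$.

We denote an optimal DAG by $D_{OPT}$ and the size of the input by $|I|$.

**Input Representation.** Kundu et al. take the listed scores to be non-negative, and also permit unlisted parent sets, with score zero. Replacing an unlisted set by $\emptyset$ then only deletes arcs and does not lower the score, so our formulation covers theirs. From now on, all parent sets are listed ones, and each is stored with its score.

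As usual, we assume that a table lookup, or an addition or comparison of scores, takes time polynomial in $n$. The notation $\mathcal{O}^*$ suppresses a polynomial in $n$ that does not depend on $k$ or $\ell$.

## 3. A moderately exponential-time approximation algorithm for BNSL

We first find an optimal $W$-DAG for a given set $W$, and then show that $n$ choices of $W$ suffice.

### 3.1. Optimal $W$-DAGs

The following algorithm takes a set $W\subseteq V$. It first tabulates the best parent sets that avoid each $S\subseteq W$, and then gives parents to one vertex at a time.

**Algorithm 1**

1. For each nonempty $S\subseteq W$, from larger to smaller, and each $v\in S$, let $P_v(S)$ be a set that maximises $f_v$ among
   - the parent sets $P$ of $v$ with $W\setminus P=S$, and
   - the sets $P_v(S\cup\{u\})$ with $u\in W\setminus S$.
2. For each nonempty $S\subseteq W$, from smaller to larger, form one candidate for each $v\in S$ by taking $D_{S\setminus\{v\}}$ and giving $v$ the parents $P_v(S)$. Let $D_S$ be a highest-scoring candidate.
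3. Return $D_W$.

Step 1 always has a set to choose: $\emptyset$ if $S=W$, and a set of the second kind otherwise.

**Lemma 1** *Algorithm 1 returns a highest-scoring $W$-DAG in time $\mathcal{O}^*(|I|+2^{|W|})$.*

**Proof** **Correctness.** A set $P$ is disjoint from $S$ if and only if $W\setminus P=S$ or $P$ is disjoint from $S\cup\{u\}$ for some $u\in W\setminus S$. Hence, by downward induction, $P_v(S)$ is a best parent set of $v$ disjoint from $S$.

We show by upward induction that $D_S$ is a best $S$-DAG. This is trivial for $S=\emptyset$, so let $S\neq\emptyset$. Every candidate is an $S$-DAG, because its new arcs start outside $S$, at parentless vertices, and so lie on no cycle.

Conversely, let $D$ be any $S$-DAG. Since $D$ is acyclic, some $v\in S$ has no parent in $S$. Deleting the arcs into $v$ leaves an $(S\setminus\{v\})$-DAG $D'$, and

$$
\begin{aligned}
f(D)&=f(D')-f_v(\emptyset)+f_v(Pa_v^D)\\
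&\le f(D_{S\setminus\{v\}})-f_v(\emptyset)+f_v(P_v(S))\;\le\; f(D_S).
\end{aligned}
$$

The last inequality holds because its left side is the score of the candidate for $v$.

**Running time.** One pass through the input files each parent set $P$ of each $v\in W$ under the single index $(v,W\setminus P)$, where Step 1 reads it once. Apart from this, each of the at most $(n+1)2^{|W|}$ table entries is a choice among at most $n$ alternatives. ■

### 3.2. Approximation Algorithm for BNSL

Let $1\le\ell\le k\le n$ be integers. We choose the sets $W$ so that all vertices are allowed to have parents equally often.

**Algorithm 2**

1. Place the vertices on a circle and let $m=\lceil \ell n/k\rceil$.
2. For each of the $n$ starting positions, run Algorithm 1 on the set $W$ of $m$ consecutive vertices that begins there.
3. Return the best of the $n$ DAGs obtained.

**Observation 2** *Let $W_1,\dots,W_t\subseteq V$, and suppose that every vertex lies in exactly $\alpha t$ of these sets. Then, for some $i$, there is a $W_i$-DAG with score at least $\alpha f(D_{OPT})+(1-\alpha)f(D_\emptyset)$.*

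**Proof** Obtain a $W_i$-DAG $H_i$ from $D_{OPT}$ by deleting the arcs that end outside $W_i$. Each vertex keeps its parents for $\alpha t$ values of $i$ and has none for the others. Thus

$$
\frac1t\sum_{i=1}^t f(H_i)=\alpha f(D_{OPT})+(1-\alpha)f(D_\emptyset),
$$

and some $H_i$ scores at least the average. ■

The main result follows.

**Theorem 3** *Algorithm 2 runs in time $\mathcal{O}^*(|I|+2^{\ell n/k})$ and returns a DAG $D$ with*

$$
f(D)\ge \frac mn\, f(D_{OPT})+\Big(1-\frac mn\Big)f(D_\emptyset).
$$

*In particular, it has approximation ratio $\frac{\ell}{k}$ when the local scores are non-negative.*

**Proof** **Approximation ratio.** Every vertex lies in exactly $m$ of the $n$ sets $W$, so Observation 2 and Lemma 1 give the inequality. For non-negative scores, its right side is at least $\frac{\ell}{k}f(D_{OPT})$, because $\frac{\ell}{k}\le\frac mn\le 1$.

**Running time.** By Lemma 1, each of the $n$ calls takes time $\mathcal{O}^*(|I|+2^m)$, and $2^m<2\cdot 2^{\ell n/k}$. ■

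## 4. The bucket algorithm

Theorem 3 completes the proof of the trade-off. Since Kundu et al. state their theorem for a specific algorithm, we also derive that form of it.

Their algorithm, which we call the *bucket algorithm*, splits $V$ into $k$ parts whose sizes differ by at most one. For each union $W$ of $\ell$ parts, it forms a sequence of *buckets*: the other parts in any order, followed by $W$. It then finds a best *compatible* DAG, meaning one with no arc from a later bucket to an earlier one. (Equivalently, some topological order lists the buckets in sequence, as one sees by concatenating topological orders of the buckets.) The output is the best of these $\binom{k}{\ell}$ DAGs.

Kundu et al. find the compatible DAGs with the routine of Parviainen and Koivisto (2013). We implement this step with Algorithm 1. The approximation ratio does not depend on the implementation.

**Corollary 4 (Kundu et al., 2024, Theorem 5)** *For non-negative local scores, the bucket algorithm achieves ratio $\frac{\ell}{k}$ in time $\mathcal{O}^*(k^\ell(|I|+2^{\ell n/k}))$.*

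**Proof** **Approximation ratio.** Every $W$-DAG is compatible when $W$ is the last bucket. Every vertex lies in exactly a fraction $\frac{\ell}{k}$ of the unions $W$. Now apply Observation 2 and $f(D_\emptyset)\ge0$.

**Running time.** If no arc leads to an earlier bucket, then every cycle stays within one bucket. Thus different buckets choose their parents independently, and their contributions to the score add up. For each bucket $B$, we therefore run Algorithm 1 on $B$, ignoring the parent sets that meet a bucket later than $B$. The union of these at most $n$ outputs is a best compatible DAG.

A bucket has at most $\ell\lceil n/k\rceil\le \ell n/k+\ell$ vertices. By Lemma 1, the total time is $\mathcal{O}^*\big(\binom{k}{\ell}2^\ell(|I|+2^{\ell n/k})\big)$. Finally, $\binom{k}{\ell}2^\ell\le k^\ell\, 2^\ell/\ell!\le 2k^\ell$. ■

## 5. Conclusion

We proved that BNSL with non-negative scores admits ratio $\frac{\ell}{k}$ in time $\mathcal{O}^*(|I|+2^{\ell n/k})$, with no restriction on in-degrees or on the number of parent sets. The case $\ell=k$ shows that any proof of the trade-off must supply an exact algorithm with running time $\mathcal{O}^*(|I|+2^n)$. The proof given here consists of such an algorithm, stated for a set $W$ in place of $V$, and one averaging identity.
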